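# The Exact Trade-off Between Precision and Mismatch in Fixed-Point ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

How many bits must each weight of a trained network keep if its decisions are to change with probability at most $p$? Standard answers analyze one rounding rule under an additive noise model. We solve the problem to first order in $\log(1/p)$, optimizing over all fixed-point networks of the given architecture. The solution holds for every mixed-precision assignment and for almost every ReLU network that passes a rank test on back-propagated gradients. For a fully connected network, every set of weights needs a total of $\log_2(1/p)$ bits for each independent cycle that it forms in the network graph, and these conditions also suffice. The optimal mismatch therefore decays at a single exponential rate, which at uniform precision is strictly faster than the quantization step. No scalar number format has a better exponent than ordinary fixed point. The optimal networks are obtained by rescaling neurons so that all weights simultaneously approach products of small integers.

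## 1. Introduction

The storage and arithmetic costs of a neural network grow with the precision of its weights and activations. A designer therefore wants the smallest precisions at which a fixed-point network still makes the decisions of its floating-point original.

Sakr et al. (2017) made this question quantitative through the *mismatch probability* $p_m$, the probability that the two networks disagree. They modeled rounding errors as independent noise, linearized the network, and bounded $p_m$ by back-propagated gradients. They concluded that $p_m$ falls double exponentially with precision, and that weights usually need more bits than activations.

That analysis concerns rounding the trained weights where they stand. A designer may instead use any fixed-point weights, whether found by rescaling, error compensation or retraining. In this paper we determine the rate at which the best such choice converges.

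### 1.1. Related Work

Precision is commonly assigned by adding up separate noise or sensitivity terms (Lin et al., 2016; Sakr et al., 2017; Dong et al., 2019). In such a sum the coarsest weight sets the rate of decay, and extra bits elsewhere cannot help. Error compensation (Frantar et al., 2023) couples the rounding decisions through a quadratic model. A recent preprint (arXiv:2612.40897) relates precision to Fisher information and decision margins. These works do not identify the optimal rate.

ReLU networks are invariant under rescaling of neurons. Nagel et al. (2019) and Meller et al. (2019) use this freedom to equalize dynamic ranges. Meng et al. (2019) compute the dimension of the quotient, and Deng et al. (2026) use symmetries to bound covering numbers. Phuong & Lampert (2020) and Grigsby et al. (2023) study when no further symmetries exist.

The closest work is that of Gribonval et al. (2023). They choose a rescaling to quantize a rank-one matrix optimally, and obtain experimental savings for products of butterfly matrices. For a single neuron at uniform precision, our problem is a form of classical simultaneous Diophantine approximation (Khintchine, 1926). In a deep network, each scale acts on two layers at once. To our knowledge, the optimal exponent was not known in this setting.

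Our upper bound borrows a method from the study of integers in almost all short intervals (see Matomäki & Radziwiłł, 2016): bound one factor of a Dirichlet polynomial pointwise and the others in mean square. We combine it with the base polytope of Edmonds (1970) and with Hölder's inequality over bases, as in Brascamp–Lieb theory (Barthe, 1998). The resulting region has the same shape as that of Slepian & Wolf (1973).

### 1.2. Contributions

- We determine the *exact exponent* of the optimal mismatch probability for every precision assignment, for almost every network of full decision rank. No noise model, linearization or minimum margin is assumed.
- We prove a converse for *arbitrary number formats*, which shows that fixed point has the optimal exponent.
- We show that for inputs with a positive density, *no quantizer achieves double exponential decay* on a typical network.
- For balanced architectures, we show that *activations asymptotically need more bits than weights*.
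- We verify the rank condition on an open set in every sufficiently wide fully connected architecture, and with high probability in random tapered networks.

Our results let precision grow while the network stays fixed. For wide dense layers the gain over plain rounding is small, and their main content there is that nothing better is possible.

## 2. Fixed-Point ReLU Networks

### 2.1. Networks and Mismatch Probability

A network has an input $x\in[-1,1]^d$, finitely many ReLU units in feedforward order, and outputs $z_1,\dots,z_M$. Pre-activations and outputs are affine in the input and in earlier activations. Each coefficient is either a constant of the architecture or one of $N$ weights $\theta_e$, $e\in\mathcal W$. Biases count as weights, and weights may be shared. This covers convolutions, skip connections, pooling and clipped ReLUs.

We normalize $z_M=0$ and give each other output its own bias. For an ordinary dense last layer, subtracting $z_M$ and halving costs one bit. The decision is $\arg\max_i z_i$, with ties going to the smallest index.

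The input has a density on the cube that is bounded above and below by positive constants. The floating-point network is a real vector $\theta\in(-1,1)^N$, and $p_m$ is the probability that a given classifier disagrees with it. "Almost every" refers to Lebesgue measure. Constants $C,c>0$ may change from line to line, but never depend on the precision.

**Lemma 1.** *For almost every $\theta$, the gap between the two largest outputs is at most $s$ with probability at most $Cs$, for all $s>0$.*

*Proof.* By Fubini's theorem in the output biases, ties have probability zero for almost every $\theta$. The cube splits into finitely many full-dimensional polytopes, on each of which the gap is affine and not identically zero. The bound holds on each polytope. □

### 2.2. Fixed-Point Quantization

A $b$-bit number is a multiple of $2^{-(b-1)}$ in $[-1,1)$. A *precision profile* is a vector $\beta\in(0,\infty)^{\mathcal W}$. At level $B\in\mathbb N$, weight $e$ has $B_e=\lceil\beta_eB\rceil$ bits and step $\Delta_e=2^{-(B_e-1)}$. We write $\beta(S)=\sum_{e\in S}\beta_e$.

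Let $p^*(\theta;\beta,B)$ be the least mismatch with $\theta$ among all networks of the same architecture that have these weight precisions and exact activations. Let $p^*(\theta;\beta,B,B_A)$ be the same minimum when inputs and activations are also rounded to $B_A$ bits. This rounding is uniform on a fixed range large enough to exclude overflow.

### 2.3. Rescalings and the Precision Exponent

Let $\circ$ denote the coordinatewise product. Fix a linear space $G\subseteq\mathbb R^{\mathcal W}$ of *rescalings*, meaning that for some linear functional $\chi$,

$$z(x;\theta\circ \exp g)=\exp(\chi(g))\,z(x;\theta)\qquad\text{for all }g\in G,\ x,\ \theta. \tag{1}$$

Rescalings preserve all decisions. Put $V=G^\perp$ and $r=\dim V$, and assume $r\ge1$. For $S\subseteq\mathcal W$, let $\nu(S)$ be the dimension of the space of vectors in $V$ supported on $S$. Define

$$\kappa(\beta)=\min_{S:\ \nu(S)>0}\frac{\beta(S)}{\nu(S)}. \tag{2}$$

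For a fully connected network with $H$ hidden units, we always make the following choice. Form a multigraph with one vertex per hidden unit, one *root* for all the inputs and the constant 1, and one vertex for all the outputs. Each weight is an edge. Let $G$ consist of the vectors $g_e=t_{\mathrm{head}(e)}-t_{\mathrm{tail}(e)}$ with $t_{\mathrm{root}}=0$.

Then $V$ is the space of circulations, $r=N-H-1$, and $\nu(S)$ is the number of independent cycles in $S$. For uniform precision,

$$\kappa(\mathbf 1)=\frac{\Gamma}{\Gamma-1},\qquad \Gamma=\max_{S\text{ connected}}\frac{|S|}{v(S)-1}, \tag{3}$$

where $v(S)$ counts the vertices met by $S$. The number $\Gamma$ is the fractional arboricity of the graph.

### 2.4. Decision Rank

An interior input $x$ is a *regular boundary point* of $\theta$ if:

- exactly two outputs $z_i,z_j$ tie for the maximum;
- the outputs are polynomial in $(x,\theta)$ in a neighborhood;
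- $\nabla_x(z_i-z_j)\neq0$.

For $\theta$ with no zero coordinate, the *decision rank* $r(\theta)$ is the dimension of the span of the vectors $\theta\circ\nabla_\theta(z_i-z_j)$ over all regular boundary points. These are the gradients that back-propagation supplies in Sakr et al. (2017), evaluated on the decision boundary.

Differentiating (1) shows that these vectors lie in $V$, so $r(\theta)\le r$. We say that $\theta$ has *full rank* if $r(\theta)=r$. This is an open condition, and $r$ boundary points certify it.

## 3. Bounds on the Optimal Mismatch Probability

### 3.1. The Exact Exponent

Our main result is the following.

**Theorem 1.** *For almost every $\theta$ of full rank, and for every profile $\beta$,*

$$\lim_{B\to\infty}-\frac1B\log_2p^*(\theta;\beta,B)=\kappa(\beta).$$

Equivalently, mismatch $p\to0$ is attainable with $(b_e+o(1))\log_2(1/p)$ bits for weight $e$ if and only if

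$$\sum_{e\in S}b_e\ \ge\ \nu(S)\qquad\text{for all }S\subseteq\mathcal W. \tag{4}$$

The corners of this region are easy to explain. In a fully connected network, one can rescale so that the weights of a spanning tree become short dyadic numbers, and then store all other weights at full precision. The difficulty is to reach the points between corners. In information theory this is done by time sharing over many independent copies, but here there is only one network. We share *inside each weight*, by building it as a product with one integer factor for each corner that uses it.

Theorem 1 follows from the next two theorems.

### 3.2. Upper Bound

**Theorem 2.** *For almost every $\theta$, of any rank, every profile $\beta$ and every $0<\kappa'<\kappa(\beta)$, we have for all large $B$*

$$p^*(\theta;\beta,B)\le C2^{-\kappa'B},\qquad p^*(\theta;\beta,B,B_A)\le C\big(2^{-\kappa'B}+2^{-B_A}\big).$$

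We use three classical facts; see Iwaniec & Kowalski (2004), and Ford (2002) for the last bound.

**(F1) Mean value theorem.** For complex $c_m$ and $U,X\ge1$,
$$\int_{-U}^{U}\Big|\sum_{m\le X}c_mm^{it}\Big|^2dt\le C(U+X)\sum_m|c_m|^2 .$$

**(F2) Divisor bound.** For fixed $K$ and $s>0$, an integer $m$ has $O(m^s)$ ordered factorizations into $K$ factors.

**(F3) Kusmin–Landau and Vinogradov bounds.** For $2\le Q<Q'\le2Q$, with absolute constants,
$$\Big|\sum_{Q<n\le Q'}n^{it}\Big|\le\begin{cases}CQ/|t|,&0<|t|\le Q,\\[2pt] CQ^{1-c/\lambda^2},&|t|=Q^\lambda,\ \lambda\ge1.\end{cases}$$

Call $I\subseteq\mathcal W$ a *basis* if the coordinate projection $V\to\mathbb R^I$ is an isomorphism. The next lemma is due to Edmonds (1970), and we include its short proof.

**Lemma 2.** *A vector $b$ satisfying (4) dominates a convex combination of indicator vectors of bases.*

*Proof.* By separation, it suffices to find for each $w\in[0,\infty)^{\mathcal W}$ a basis $I$ with $w(I)\le w\cdot b$. Choose $I$ greedily in increasing order of $w$, and put $S_s=\{e:w_e>s\}$. The projection of $V$ to the coordinates outside $S_s$ has dimension $r-\nu(S_s)$, so $|I\cap S_s|=\nu(S_s)$. Hence
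$$w(I)=\int_0^\infty\nu(S_s)\,ds\le\int_0^\infty b(S_s)\,ds=w\cdot b.\qquad\square$$

*Proof of Theorem 2.* Dyadic grids are nested and $\kappa$ is continuous, so it suffices to treat one rational pair $(\beta,\kappa')$. Put $T=2^{\kappa'B}$.

**Step 1: dividing the bits among bases.** The vector $\beta/\kappa(\beta)$ satisfies (4). Apply Lemma 2 and approximate the convex coefficients by rationals. This gives bases $I_1,\dots,I_K$, possibly repeated, and $\delta\in(0,1/K]$ such that

$$\frac{j_e}{K}+2\delta\le\frac{\beta_e}{\kappa'},\qquad j_e=\#\{k:e\in I_k\}. \tag{5}$$

Fix the signs of $\theta$ and write $y_e=\ln|\theta_e|$. The orthant $(-\infty,0)^N$ is covered by countably many boxes
$$\mathcal Y=y^0+[\eta/3,2\eta/3]^N,\qquad 0<\eta\le\ln2,\quad y^0_e+(K+1)\eta<0\ \text{ for all }e.$$
We work in one such box.

**Step 2: a random fixed-point network.** Put $Q=T^{1/K}$, and define $Q_e$ by $Q_eQ^{j_e}\Delta_e=\exp(y^0_e)$. By (5), $Q$ and every $Q_e$ are at least $T^\delta$ for large $B$.

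Choose the following integers independently and uniformly: $n_{e,0}$ in $(Q_e,Q_e\exp\eta]$ for each $e$, and $n_{e,k}$ in $(Q,Q\exp\eta]$ whenever $e\in I_k$. Set

$$m_e=n_{e,0}\prod_{k:\,e\in I_k}n_{e,k},\qquad Y_e=\ln(m_e\Delta_e).$$

Then $0<Y_e-y_e^0\le(K+1)\eta$, so $\pm m_e\Delta_e$ is a $B_e$-bit number.

Define $Y^\infty$ in the same way, using uniform real variables on the same intervals. Its law does not depend on $B$, and its density is bounded below on a neighborhood of $\mathcal Y$.

Let $\pi$ be the orthogonal projection onto $V$. Take a smooth probability density $\phi$ supported in the unit ball of $V$, and put $\phi_T(v)=T^r\phi(Tv)$. Define
$$F(v)=\mathbb E\,\phi_T(v-\pi Y),\qquad F^\infty(v)=\mathbb E\,\phi_T(v-\pi Y^\infty).$$
For large $T$, we have $F^\infty\ge c$ on $\pi\mathcal Y$. We will prove

$$\|F-F^\infty\|_{L^2(V)}^2\le CT^{-c}. \tag{6}$$

**Step 3: the Fourier estimate.** Let $\Phi$ and $\Phi^\infty$ be the characteristic functions of $Y$ and $Y^\infty$. By Plancherel's theorem, the left side of (6) is a constant times

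$$\int_V|\Phi(\tau)-\Phi^\infty(\tau)|^2\,|\hat\phi(\tau/T)|^2\,d\tau .$$

Put $R=T^{\delta/(r+2)}$. Each uniform integer can be coupled to its real counterpart within distance $O(1)$. Thus $|\Phi-\Phi^\infty|\le C|\tau|T^{-\delta}$, and the range $|\tau|\le R$ contributes at most $CR^{r+2}T^{-2\delta}=CT^{-\delta}$.

For $|\tau|>R$ we treat $\Phi^\infty$ and $\Phi$ separately. Direct integration gives
$$|\Phi^\infty(\tau)|\le\prod_{e\in I_1}\min(1,C/|\tau_e|).$$
The entries indexed by $I_1$ are coordinates on $V$, and one of them exceeds $cR$ in modulus. So $\Phi^\infty$ contributes at most $C/R$.

It remains to bound the contribution of $\Phi$. Write $f_e(t)=\mathbb E\,n_{e,0}^{it}$ and $f(t)=\mathbb E\,n_{e,k}^{it}$ for $k\ge1$. Then

$$|\Phi(\tau)|=\prod_{e}|f_e(\tau_e)|\cdot\prod_{k=1}^K\prod_{e\in I_k}|f(\tau_e)|. \tag{7}$$

If $R<|\tau|\le T^2$, some coordinate satisfies $R/\sqrt N\le|\tau_e|\le T^2$. Apply (F3) to that coordinate, noting that $\lambda\le2/\delta$ in its second case. The first product in (7) is then at most $CT^{-\gamma}$ for a fixed $\gamma\in(0,1]$.

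Put $s=\gamma/(2r)$ and $U=T^{1+s}$. Hölder's inequality, followed by the changes of variables $\tau\mapsto(\tau_e)_{e\in I_k}$, gives

$$\begin{aligned}\int_{\tau\in V,\,|\tau|\le U}\prod_{k=1}^K\prod_{e\in I_k}|f(\tau_e)|^2d\tau&\le\prod_{k=1}^K\Big(\int_{\tau\in V,\,|\tau|\le U}\prod_{e\in I_k}|f(\tau_e)|^{2K}d\tau\Big)^{1/K}\\&\le C\Big(\int_{-U}^U|f(t)|^{2K}dt\Big)^r.\end{aligned} \tag{8}$$

Now $f(t)^K=\sum_{m\le2^KT}c_mm^{it}$, where $c_m\ge0$ and $\sum c_m=1$. By (F2), $c_m\le CT^{s-1}$, and hence $\sum c_m^2\le CT^{s-1}$. By (F1), the last integral in (8) is at most $CT^{2s}$. The range $R<|\tau|\le U$ therefore contributes at most $CT^{-2\gamma+2rs}=CT^{-\gamma}$.

The range $|\tau|>U$ contributes at most $T^r\int_{|w|>T^s}|\hat\phi(w)|^2dw$. This is $O(1/T)$ because $\hat\phi$ decays faster than every power. We have proved (6).

**Step 4: returning to decisions.** By (6) and the bound $F^\infty\ge c$, the set of $y\in\mathcal Y$ with $F(\pi y)=0$ has measure at most $CT^{-c}$. This is summable in $B$. By the Borel–Cantelli lemma, for almost every $y\in\mathcal Y$ and all large $B$, some outcome of Step 2 satisfies $|\pi(Y-y)|\le1/T$.

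For this outcome, let $\theta'_e=\operatorname{sign}(\theta_e)\,m_e\Delta_e$ and $g=(Y-y)-\pi(Y-y)$. The vector $g$ lies in $G$ and is bounded, and
$$\theta'\circ\exp(-g)=\theta\circ\exp(\pi(Y-y))=\theta+O(1/T).$$
The outputs are locally Lipschitz in the weights, uniformly in $x$. So (1) gives
$$\exp(-\chi(g))\,z(x;\theta')=z(x;\theta)+O(1/T).$$
Rounding inputs and activations adds $O(2^{-B_A})$, since $\theta'$ and $g$ are bounded. Lemma 1 now gives both claims. □

The network $\theta'$ may lie many grid steps away from $\theta$. Its error is nonetheless smaller than one step in every direction that affects decisions. An additive noise model cannot describe this behavior.

### 3.3. Lower Bound

The converse allows any number format. It also allows competitors anywhere in weight space, so it covers retraining.

**Theorem 3.**

*(a) For each $B$ and $e$, fix an arbitrary set of at most $2^{B_e}$ real values for weight $e$. For almost every $\theta$, every $S$ with $k:=\nu(S)-r+r(\theta)>0$, and all large $B$, every network with weights in these sets and exact activations has*
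$$p_m\ge B^{-2}\,2^{-\frac1k\sum_{e\in S}B_e}.$$

*(b) For each $B$, fix an arbitrary family of at most $2^{R_B}$ measurable classifiers. For almost every $\theta$ with $r(\theta)\ge1$ and all large $B$, every member has*
$$p_m\ge B^{-2}\,2^{-R_B/r(\theta)}.$$

We use two facts about semialgebraic sets. If every nonempty fiber of a semialgebraic map on $Z$ has dimension at least $j$, its image has dimension at most $\dim Z-j$ (Bochnak et al., 1998). In a semialgebraic family of subsets of a bounded cube in $\mathbb R^q$, each member of dimension at most $j$ has an $\varepsilon$-neighborhood of volume at most $C\varepsilon^{q-j}$ for $\varepsilon\le1$, with $C$ uniform over the family (Yomdin & Comte, 2004).

*Proof.* **Step 1: probing the boundary.** Fix $q\ge1$ and $\theta^0$ with $r(\theta^0)\ge q$. Choose regular boundary points $x_1,\dots,x_q$ with independent weight gradients, and let $\mathbf n_l$ be their unit normals. Consider the segments
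$$\{x_l+u_l+t\mathbf n_l:\ |t|<\rho\},$$
where $u_l$ lies in a small disc orthogonal to $\mathbf n_l$. Write $u=(u_1,\dots,u_q)$.

Take $\rho$ small, and then take the discs and a ball $\Omega$ about $\theta^0$ small. For $\theta\in\Omega$, the decision changes exactly once on segment $l$, at a position $\sigma_l(\theta,u)\in(-\rho/2,\rho/2)$ that depends smoothly on $(\theta,u)$.

The gradients $\nabla_\theta\sigma_l$ at $(\theta^0,0)$ are nonzero multiples of the chosen weight gradients. After appending $N-q$ suitable coordinates of $\theta$ and shrinking again, the map $\theta\mapsto\sigma(\theta,u)$ becomes bi-Lipschitz, uniformly in $u$. Hence, for measurable $A\subseteq\mathbb R^q$,

$$\operatorname{vol}\{\theta\in\Omega:\sigma(\theta,u)\in A\}\le C\operatorname{vol}(A). \tag{9}$$

Suppose that a classifier has mismatch at most $\varepsilon$ with $\theta\in\Omega$. By Fubini's theorem and Markov's inequality, for at least half of all $u$ it disagrees with $\theta$ on length at most $C_1\varepsilon$ of each of the $q$ segments. Call such $u$ *good*.

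**Step 2: part (b).** On segment $l$, measure the length on which the classifier gives the label that $\theta^0$ gives at the lower end, and subtract $\rho$. For good $u$, the resulting point of $\mathbb R^q$ is within $O(\varepsilon)$ of $\sigma(\theta,u)$.

For each $u$, the family produces at most $2^{R_B}$ such points. Averaging (9) over $u$ shows that the set of $\theta\in\Omega$ approximable within $\varepsilon$ has measure at most

$$C\,2^{R_B}\varepsilon^q. \tag{10}$$

**Step 3: part (a).** A *switching position* of a network $\theta'$ on a segment is a value of $t$ at which its decision is not locally constant. There are finitely many. For good $u$ and small $\varepsilon$, one lies within $2C_1\varepsilon$ of each $\sigma_l(\theta,u)$. Otherwise $\theta'$ would be constant on that interval and wrong on half of it.

For $\zeta\in\mathbb R^S$, let $\Sigma_{\zeta,u}\subseteq(-\rho,\rho)^q$ consist of all $q$-tuples of switching positions of networks $\theta'\in\mathbb R^N$ with $\theta'_S=\zeta$. These sets form a semialgebraic family. We claim that

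$$\dim\Sigma_{\zeta,u}\le r-\nu(S). \tag{11}$$

Let $G_S=\{g\in G:g_S=0\}$. Inside $\mathbb R^{\mathcal W\setminus S}$, this is the orthogonal complement of the projection of $V$. Thus $N-|S|-\dim G_S=r-\nu(S)$.

Consider the pairs consisting of a network $\theta'$ and a tuple of its switching positions, where $\theta'_S=\zeta$ and the zero coordinates of $\theta'$ outside $S$ form a prescribed set $O$. These pairs form a semialgebraic set of dimension at most $N-|S|-|O|$. Rescaling by $G_S$ preserves $\zeta$, $O$ and all switching positions. Each nonempty fiber of the projection to the tuple therefore has dimension at least $\dim G_S-|O|$. Subtracting, and taking the union over $O$, proves (11).

Only $2^{\sum_{e\in S}B_e}$ values of $\zeta$ are available. Apply the neighborhood bound and (9), and average over $u$. The set of $\theta\in\Omega$ approximable within $\varepsilon$ then has measure at most

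$$C\,2^{\sum_{e\in S}B_e}\,\varepsilon^{\,q-r+\nu(S)}. \tag{12}$$

**Step 4: conclusion.** The set $\{r(\theta)=q\}$ is covered by countably many balls $\Omega$. For the values of $\varepsilon$ in the statement, (10) and (12) are $O(B^{-2})$. The Borel–Cantelli lemma completes the proof. □

*Proof of Theorem 1.* At full rank, Theorem 3(a) has $k=\nu(S)$. Take $S$ attaining (2) and combine with Theorem 2. This proves the result for all rational profiles at once. Nesting of the grids and continuity of $\kappa$ extend it to all profiles. □

Three consequences deserve mention.

First, part (b) excludes double exponential decay for almost every network that has a regular boundary point. The Chernoff bound of Sakr et al. (2017) averages a quantity that decays double exponentially for each input separately. That rate survives averaging over a finite estimation set. Under a positive density it does not, because inputs near the boundary dominate.

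Second, at full rank, no floating-point or nonuniform scalar format chosen in advance has a better exponent than fixed point. When $S=\mathcal W$ attains (2), no code of the same total length does either, including vector quantizers and other architectures.

Third, optimality depends on the arithmetic of the format. Suppose that all weight magnitudes of a fully connected network are drawn from one geometric progression of length $2^B$, as in a logarithmic number system. The decisions then depend only on the signs and on $r$ integer cycle sums of size $O(2^B)$. Part (b) bounds the exponent of this format by $1$, whereas (3) is strictly larger.

### 3.4. Activation Precision

Call a fully connected architecture *balanced* if $\kappa(\mathbf 1)=N/r$. Examples appear in Section 4.2.

**Theorem 4.** *Consider a balanced architecture with $d\ge2$, and fix $\alpha>0$. For almost every $\theta$ of full rank,*
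$$\lim_{B\to\infty}-\frac1B\log_2p^*(\theta;\mathbf 1,B,\lceil\alpha B\rceil)=\min(\alpha,\,N/r).$$

*Proof.* Theorem 2 gives the upper bound on $p^*$. There are at most $2^{NB}$ competitors, so Theorem 3(b) bounds the exponent by $N/r$. It remains to show $p_m\ge c2^{-B_A}$.

For a fixed activation pattern, a boundary normal is a nonzero combination of rows of the first weight matrix, with coefficients independent of that matrix. So for almost every $\theta$, no regular boundary point has a normal parallel to a coordinate axis.

Take a small flat disc in the boundary around a regular point, with unit normal $\mathbf n$. For $u$ in the disc and small $s>0$, the points $u\pm s\mathbf n$ receive different labels from $\theta$. Input rounding uses $O(2^{B_A})$ axis-parallel hyperplanes. Each separates these two points for at most a fraction $Cs$ of the $u$.

For every $s\le c2^{-B_A}$, at least half of the pairs therefore round to the same input. One point of each such pair is mismatched. Integrating over $s$ proves the claim. □

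The two sources of mismatch thus balance at $B_A\sim(N/r)B_W$, where $B_W=B$ is the weight precision. The rule of Sakr et al. (2017) prescribes a constant offset, typically in favor of the weights. Such an offset can dominate at small precision, but asymptotically the order is reversed.

## 4. Results for Specific Architectures

We now consider fully connected networks with hidden widths $n_1,\dots,n_L$. Write $a^\ell$ for the activation vector of layer $\ell$, with $a^0=x$, and write $u_h$ for the pre-activation of unit $h$.

### 4.1. Networks of Full Rank

A *crease point* of $h$ is an interior input at which:

- $u_h=0$ and all other pre-activations are nonzero;
- $z_1=z_M=0$ and all other outputs are negative;
- $\nabla_xu_h$ and $\nabla_xz_1$ are independent.

The two one-sided gradients of $z_1$ differ by a multiple of $\nabla_xu_h$, so the last condition is unambiguous. Carlini et al. (2025) use such points, which they call dual points, to extract networks from their decisions.

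**Lemma 3.** *A network with no zero weight has full rank if:*

*(i) for each unit $h$ in each layer $\ell$, the vectors $a^{\ell-1}$ at crease points with $\partial z_1/\partial a_h\ne0$ affinely span the hyperplane $\{u_h=0\}$;*

*(ii) the outputs $z_1,\dots,z_{M-1}$ are linearly independent affine functions of $a^L$, and for each pair $i\ne j$ the vectors $a^L$ at regular boundary points between classes $i$ and $j$ affinely span the hyperplane $\{z_i=z_j\}$.*

*Proof.* Let $\xi$ be a direction in weight space, and denote derivatives along it by a dot. Suppose that $\dot z_i=\dot z_j$ at every regular boundary point between classes $i$ and $j$. We must show that $\xi\in\theta\circ G$.

Assume inductively that $\xi$ vanishes on the layers before $\ell$. For $h$ in layer $\ell$, $\dot u_h$ is then an affine function of $a^{\ell-1}$, whose coefficients are the entries of $\xi$ on the edges into $h$.

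A crease point of $h$ is a limit of regular boundary points on both sides of $u_h=0$. The two limits of $\dot z_1$ are zero, and they differ by $(\partial z_1/\partial a_h)\dot u_h$. By (i), $\dot u_h$ is a multiple of $u_h$. Subtracting a rescaling of $h$ from $\xi$ removes it, and changes only edges into and out of $h$. This completes the induction.

After layer $L$, condition (ii) for the pair $(i,M)$ gives $\dot z_i=\lambda_iz_i$. The other pairs, together with independence, force all $\lambda_i$ to be equal. What remains is a rescaling of the output vertex. □

The spanning conditions survive small changes of $\theta$. Indeed, finitely many points witness them, and each point is defined by strict inequalities and by equations with independent gradients.

**Proposition 1.**

*(a) If $d,n_1,\dots,n_L\ge M+3$, the networks of full rank form a nonempty open subset of $(-1,1)^N$.*

*(b) Put $n_{L+1}=M-1$, and suppose $n_1\le d$ and $n_{\ell+1}\le n_\ell/3$ for $1\le\ell\le L$. Draw the entries of the weight matrices independently from a symmetric density on $(-1,1)$. With probability at least $1-C\sum_{\ell=1}^L\exp(-cn_\ell)$, for absolute constants $C,c$, the network has full rank for all sufficiently small nonzero biases.*

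*Proof of (a).* Put $D=M+3$, and designate $D$ units in each layer as *carriers*. In the $(x_1,x_2)$-plane, inside the cube, take a convex polygon with $LD$ sides. Assign consecutive sides to the carriers of each layer.

For a carrier $h$, choose an affine function $\psi_h(x_1,\dots,x_D)$ that vanishes on its side and is positive inside the polygon. Choose the coefficients of $x_3,\dots,x_D$ generically. The functions $\psi_h$ of each layer are then affine coordinates on $\mathbb R^D$. Moreover, in the expansion $x_5=\text{const}+\sum_h\gamma_h\psi_h$ over that layer, every $\gamma_h$ is nonzero.

Active carriers determine $x_1,\dots,x_D$ affinely. We can therefore choose the weights so that, wherever all earlier carriers are active:

- each carrier has $u_h=\psi_h$;
- each other unit of layer $\ell$ has $u_h=x_{j(\ell)}-\eta_h$, where $j(\ell)$ alternates between $3$ and $4$;
- $z_i=x_{4+i}$ for $i<M$.

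The $\eta_h$ are distinct and sufficiently small. Units that are not carriers have zero outgoing weights.

Fix $h$ in layer $\ell$, and let $\varphi$ be an affine function of $a^{\ell-1}$ that vanishes at all crease points of $h$. Where the earlier carriers are active,
$$\varphi=A(x)+\sum_kc_k\,(x_{j(\ell-1)}-\eta_k)_+ .$$
Here $A$ is affine, and $k$ runs over the non-carriers of layer $\ell-1$. The sum is empty for $\ell=1$.

Work near the midpoint of the side of $h$ if $h$ is a carrier, and near an interior point of the polygon otherwise. There, crease points are dense in the part of the flat $\{u_h=x_5=0\}$ on which $z_2,\dots,z_{M-1}<0$. On this part, $x_{j(\ell-1)}$ crosses every $\eta_k$. Hence every $c_k$ is zero, and $A=\lambda u_h+\mu x_5$.

Next choose another carrier $h'$ of layer $\ell$. If $h$ is a carrier, take $h'$ with an adjacent side and work near their common vertex. Otherwise work near the midpoint of the side of $h'$. The functions $u_h,\psi_{h'},x_5,\dots,x_D$ have independent gradients, and $z_1=x_5-\gamma_{h'}\psi_{h'}$ where $u_h=0$ and $\psi_{h'}$ is slightly negative. So $h$ has crease points there with $x_5\ne0$, which forces $\mu=0$.

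This proves the spanning property in (i), apart from the requirement on the derivative. Condition (ii) follows near an interior point of the polygon, by the same elimination of the $c_k$.

Now perturb the weights slightly and generically. At each witnessing crease point, every later layer has an active unit. Thus $\partial z_1/\partial a_h$ is a nonzero polynomial in the weights, and it becomes nonzero. Lemma 3 applies. Finally, scaling layer $\ell$ by $t^\ell$ and the outputs by $t^{L+1}$, for small $t>0$, brings all weights into $(-1,1)$. □

*Proof of (b).* By Wendel (1962), $m$ independent symmetric vectors in general position in $\mathbb R^k$ lie in a common half-space through the origin with probability $\Pr\{\mathrm{Bin}(m-1,\tfrac12)<k\}$. A union bound shows that, with the stated probability, every matrix after the first has the following property. After any two columns are deleted, each target vector is a strictly positive combination of the remaining columns. The first matrix is almost surely onto.

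Set the biases to zero, and take units $h\ne h'$ in layer $\ell$. Solving backward from $z=0$ gives an input at which $u_h=u_{h'}=0$ and all other pre-activations are positive. By homogeneity, we may scale it into the interior of the cube.

Near this input, $x\mapsto a^{\ell-1}$ is an open map. Let $\tilde z$ denote the outputs computed with all units active. Then $u_h,u_{h'},\tilde z_1,\dots,\tilde z_{M-1}$ are independent linear functions of $a^{\ell-1}$.

The crease points of $h$ therefore give relatively open parts of two flats,
$$\{u_h=0,\ \tilde z_1=0\}\qquad\text{and}\qquad\{u_h=0,\ \tilde z_1=(\partial\tilde z_1/\partial a_{h'})\,u_{h'}\}.$$
Almost surely all derivatives of $\tilde z_1$ with respect to activations are nonzero. The two flats then span $\{u_h=0\}$, which gives (i).

An input with $z=0$ and all units active gives (ii). Both conditions persist for small biases. □

### 4.2. Exponents and Precision Assignments

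Table 1 evaluates (3) for three architectures.

| Architecture | Exponent $\kappa(\mathbf 1)$ | Balanced |
|---|---|---|
| $d=n_1=\dots=n_L=n$, two classes | $1+1/n$ | yes |
| $d$–$n$–$M$, with $(M-1)(n+1)\ge d+1$ | $N/(N-n-1)$ | yes |
| 784–512–512–512–10 (MNIST layer sizes of Sakr et al., unclipped ReLU) | $785/784$ | no |

*Table 1: Optimal exponents at uniform weight precision.*

In the first row, each non-root vertex has $n+1$ incoming edges, and every subgraph has a vertex with none. So $\Gamma\le n+1$, with equality for the whole graph.

In the second row, the root, the output vertex and $k$ hidden units give the ratio $(k(d+M)+M-1)/(k+1)$, which increases with $k$. Omitting the output vertex or the root gives at most $d+1$ or $M-1$, respectively.

In the third row, one first-layer unit and the root give $785$. For the matching bound, charge each weight to the unit it enters, but charge last-layer weights other than biases to the unit they leave. The root receives nothing, and no vertex receives more than $785$. In a subgraph without the root, no vertex receives more than $521$, and $521v\le785(v-1)$ for $v\ge3$. Two non-root vertices share at most nine edges.

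Condition (4) also shows how precision moves between layers. Suppose that all weights outside one $n\times n$ matrix between hidden layers have $\log_2(1/p)$ bits. A connected set on $i$ rows and $j$ columns of that matrix has $\nu(S)/|S|\le(1-1/i)(1-1/j)$, with equality for the full block. Adding an edge increases $\nu$ by at most one. To first order, the entries of the matrix therefore need exactly
$$(1-1/n)^2\log_2(1/p)$$
bits each.

## 5. Conclusion

We determined the first-order trade-off between weight precision and mismatch for almost every ReLU network of full decision rank. The feasible assignments form the polyhedron (4). Ordinary fixed point reaches all of it, and no scalar format reaches beyond it.

Several questions remain. The constants depend on the network, so our results do not predict the behavior of a large model at four bits. The upper bound proves existence without giving an efficient search. For networks below full rank, Theorems 2 and 3 both hold but need not agree. Attention heads and low-rank layers have matrix groups of symmetries, and the commutative Fourier argument used here does not extend to them directly.
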